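# On the price of equivalence queries in unary predicate logic

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner that asks *equivalence queries* must express each of its guesses in a given formalism. In predicate logic this is a real restriction, since a useful guess may need a longer formula than any of the possible targets.

Maass and Turán [10] call a class of formulas with parameters *easy* if its concepts can be learned at a cost that does not depend on the underlying structure. They prove two positive results.

- Over unary predicates and functions, quantifier free formulas with $c$ clauses of $l$ literals and terms of bounded depth are easy for learning with equivalence queries. The number of queries is polynomial in the number $n$ of variables.
- Over unary predicates and a *single* unary function, first-order formulas of size at most $s$ are easy for *PAC learning*.

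We ask whether the degree of the polynomial can be lowered, and whether the second result extends to equivalence queries.

Later work gives positive results when richer hypotheses are allowed. Grohe and Turán [6] show that on labeled trees, monadic second-order formulas of a fixed size have bounded strong consistency dimension over formulas of some larger size. Unary functions are stable (Korec and Rautenberg [9]), and Chase and Freitag [3] show that a stable class can be learned with boundedly many queries from a suitable larger class. Hanneke, Livni and Moran [7] show that majority votes of concepts suffice, with the number of voters proportional to the dual VC-dimension. These results do not determine how long the hypotheses must be. A single formula such as $x=y$ can be insufficient for learning its own concepts [1], but we know of no earlier lower bound in this setting against *all* formulas of a given size.

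Section 3 deals with the degree. The algorithm of [10] uses $O(n^{2cl})$ queries. We show that for $l\ge 3$ every algorithm with hypotheses from the same class needs $\Omega(n^{2c(l-2)})$. Without parameters $O(n^{2\max(c,l)})$ queries suffice, so the reason is different from the one behind the propositional lower bounds of [2, 8].

Section 4 shows that the second result does *not* extend to equivalence queries. For large $s$, formulas of size $s$ cannot be learned with a bounded number of queries, even if hypotheses of size $(3/2-\epsilon)s$ and membership queries are allowed. The examples are finite trees.

Section 5 determines the necessary hypothesis size up to a constant factor. Suppose that the targets have size $s$ and $m$ parameters, where $1\le m\le s/5$, and that the hypotheses may have $k\ge m$ parameters. Then the least hypothesis size for which a bounded number of queries suffices is
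$$\Theta\Big(s+\max(3m-2k,\,0)\cdot\frac{s}{\log s}\Big).$$
Thus, for $m$ proportional to $s$, there is a threshold at $3m/2$ parameters. At the threshold linear size is enough. With $(3/2-\epsilon)m$ parameters the size must be nearly quadratic.

## 2 Preliminaries

We use the framework of [10]. Languages contain equality. A formula $\varphi(\mathbf x,\mathbf y)$ has *variables* $\mathbf x=(x_1,\dots,x_n)$ and *parameters* $\mathbf y$, and neither is reused as a bound variable. In a model $M$ with universe $A$, every value $\mathbf b$ of $\mathbf y$ gives a *concept* $\{\mathbf a\in A^n: M\models\varphi(\mathbf a,\mathbf b)\}$. The concepts obtained from a class $\Phi$ of formulas form $\mathcal C_\Phi(M)$.

An *equivalence query* proposes a hypothesis and is answered by *yes* or by a counterexample. A *membership query* asks for the label of one point. Learning ends with the answer *yes*. We say that $\Phi$ is *easy with hypotheses from* $\Psi$ if there is an $N$ such that, for every $M$, the class $\mathcal C_\Phi(M)$ can be learned with $N$ equivalence queries from $\mathcal C_\Psi(M)$. The notion of [10] is the case $\Psi=\Phi$.

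Our query lower bounds use the following *adversary principle* (cf. Angluin [1]). Suppose that there are $K$ targets, and that every query has an answer other than *yes* that is correct for all but at most one of them. Then $K$ queries are needed, because some target agrees with the first $K-1$ answers.

For upper bounds we use the *Littlestone dimension* of a class $\mathcal C$. This is the largest depth of a complete binary decision tree, querying points of the domain, in which every branch is followed by some concept. A set is *$K$-consistent* with $\mathcal C$ if on any $K$ or fewer points it agrees with some member of $\mathcal C$. We need two known results.

**(A)** (Chase and Freitag [3].) Let $\mathcal C\subseteq\mathcal H$, let $\mathcal C$ have finite Littlestone dimension $d$, and let $K\ge2$. If every set that is $K$-consistent with $\mathcal C$ belongs to $\mathcal H$, then $\mathcal C$ can be learned with $K^d$ equivalence queries from $\mathcal H$.

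**(B)** (Shelah [12, Chapter II]; see [3] for the terminology.) If all types over models of a complete theory are definable, then the theory is stable, and the concepts of each formula have finite Littlestone dimension in its models.

The *size* $|\varphi|$ of a formula is its number of symbols, not counting parentheses. Each variable and each predicate symbol counts as one symbol. Logarithms are binary. Two standard devices keep formulas short (see [5]). In both, the displayed tuples have bounded length and $\theta$ may have further free variables.

*Doubling.* The $2^\lambda$-fold composition of a relation $\theta(\mathbf u,\mathbf v)$ has a definition of size $|\theta|+O(\lambda)$. It is obtained by $\lambda$ times replacing $\theta$ with
$$\exists\mathbf w\,\forall\mathbf u'\mathbf v'\,\big((\mathbf u'\mathbf v'=\mathbf u\mathbf w\ \vee\ \mathbf u'\mathbf v'=\mathbf w\mathbf v)\to\theta(\mathbf u',\mathbf v')\big).$$

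*Sharing.* A conjunction $\bigwedge_{i\le p}\theta(\mathbf v_i)$ has a definition of size $|\theta|+O(p)$, namely $\forall\mathbf w\,((\bigvee_i\mathbf w=\mathbf v_i)\to\theta(\mathbf w))$.

## 3 Quantifier free unary formulas need a polynomial of degree almost $2cl$

Here the language may have any unary predicates and functions, or none. As in [10], $CNF_{n,c,l,d}$ consists of the conjunctions of at most $c$ clauses with at most $l$ literals each, in $n$ variables, with parameters, and with terms of depth at most $d$.

For fixed $c,l,d$ and a fixed language, a step of the algorithm of [10] that adds $i$ literals has $O(n^{2i})$ choices. Its search tree therefore has $O(n^{2cl})$ nodes.

**Theorem 1** *Let $c\ge1$, $l\ge3$, $d\ge 0$, let $p\ge3$ be odd, and let $n\ge 2c(l-1)p$. There is a finite model on which learning $CNF_{n,c,l,d}$ with equivalence queries from the same class requires $p^{2c(l-2)}$ queries. For fixed $c$ and $l$ this gives the lower bound $\Omega(n^{2c(l-2)})$.*

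**Proof.** Put $h=l-2$. A *label* is a sequence $B=((a_1,b_1),\dots,(a_h,b_h))$ of elements of $\mathbb Z_p^2$. Its *sum* is $(\sum a_i,\sum b_i)$. The universe consists of the labels, an element $0$, and $n+cl$ spare elements. All predicates are empty and all functions are the identity.

Form $c$ disjoint groups of variables. Each group has *main variables* $u_{i,a},v_{i,a}$ and *slots* $w_a,w'_a$, for $1\le i\le h$ and $a\in\mathbb Z_p$. In each group, a label $B$ with sum $(a,b)$ gives the clause
$$u_{1,a_1}\ne v_{1,b_1}\ \vee\dots\vee\ u_{h,a_h}\ne v_{h,b_h}\ \vee\ w_a=B\ \vee\ w'_b=B.$$
A target is a conjunction of one such clause from each group. There are $p^{2ch}$ targets, and we apply the adversary principle to them.

Let $H$ be a hypothesis. After simplifying, we may assume that each of its atoms equates two different variables, or a variable and an element. Call a spare element *fresh* if it does not occur in $H$. There are at least $n$ fresh elements.

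Let $\mathbf o$ give distinct fresh values to all variables. Let $\mathbf e_j$ be obtained from $\mathbf o$ by setting the main variables of group $j$ to $0$. All targets accept $\mathbf o$ and reject every $\mathbf e_j$. We may assume that $H$ does the same, as otherwise there is a counterexample valid for all targets.

Choose a clause $H_j$ of $H$ that is false on $\mathbf e_j$. Its negated atoms are equations among $0$ and the main variables of group $j$. It has at least one negated atom, since it is true on $\mathbf o$, where all atoms of $H$ are false. So $H_1,\dots,H_c$ are distinct, and they are all the clauses of $H$.

*Case 1. Every $H_j$ has an unnegated atom equating a slot of group $j$ with a label $B_j$.*

Choose one such atom in each $H_j$ and give its slot the value $B_j$. Set all main variables to $0$, and give fresh values to the remaining variables. Then $H$ accepts this example. The only target that can accept it is the one with labels $B_1,\dots,B_c$. We return it as a negative counterexample.

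*Case 2. Some $H_j$ has no such atom.*

View the negated atoms of $H_j$ as the edges of a graph on $0$ and the main variables of group $j$. There are at most $h+2$ edges. Let $E_i$ be the set of pairs $(a,b)$ such that $u_{i,a}$ and $v_{i,b}$ are in the same component. Call the labels in $E_1\times\dots\times E_h$ *active*. We claim that the active labels can be placed in distinct slots, each in one of the two slots of its clause.

We may assume that every $E_i$ is nonempty. Let $r_i$ be $2p$ minus the number of components that meet $\{u_{i,a},v_{i,a}:a\in\mathbb Z_p\}$. Then $r_i\ge1$ and $\sum r_i\le h+2$. For $r_i=1,2,3$ we have $|E_i|\le1,2,4$, respectively. Hence there are at most four active labels.

If at most one $E_i$ has several elements, then the sums of the active labels are distinct. Otherwise the sums are $g,\ g+\alpha,\ g+\beta,\ g+\alpha+\beta$ with $\alpha,\beta\ne0$. As $p$ is odd, $\alpha=\beta$ and $\alpha=-\beta$ cannot both hold. So in either case at most one pair of active labels has equal sums.

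Every label has two slots. Three active labels have at least two sums, and hence at least three slots between them. Four active labels have at least three sums, and hence at least four slots. The claim follows from Hall's theorem.

Now place the active labels in their slots in group $j$. Give the value $0$ to the component of $0$, a separate fresh value to each other component, and further distinct fresh values to all remaining variables. Every target accepts this example.

The negated atoms of $H_j$ hold on this example. Any atom of $H_j$ that holds on it either holds on $\mathbf e_j$ or equates a slot of group $j$ with a label, so it does not occur unnegated in $H_j$. Thus $H_j$ is false, and we have a positive counterexample valid for all targets. □

We note that the product $cl$ is due to the parameters. Without them there are $O(n^2)$ literals, and any learner whose hypotheses agree with the previous counterexamples uses $O(n^{2l}+n^{2c})$ queries. Indeed, a positive counterexample falsifies a clause, which can never be used again. A negative counterexample satisfies one literal from each clause, and the same set of at most $c$ literals cannot arise in this way from a later hypothesis.

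## 4 First-order formulas over a single unary function are not easy for learning with equivalence queries

From now on the language consists of a unary function $f$ and unary predicates $P_1,\dots,P_r$, where $r\ge0$. For $n\ge1$, let $\Phi_{n,s}$ be the class of formulas of size at most $s$ with variables among $x_1,\dots,x_n$. Let $\Phi_{n,s,m}$ consist of those with at most $m$ parameters. All constants below, including the implied ones, are absolute.

**Theorem 2** *There is a constant $C$ such that, for all sufficiently large $s$ and all $t\le\frac32s-C\sqrt{s\log s}$, the class $\Phi_{n,s}$ is not easy with hypotheses from $\Phi_{n,t}$. This holds even on finite trees and with membership queries allowed. In particular, for all sufficiently large $s$, the class $\Phi_{n,s}$ is not easy for learning with equivalence queries.*

**Proof.** We force the learner to define sets that record two large numbers for each parameter of the target. A hypothesis can store one such number in the first parameter that it places in a branch of the tree, and two in each further parameter.

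Let $\lambda\ge1$, $L=2^\lambda$ and $D=2L+1$. Let $T_K$ be the tree of words of length at most $D$ over $\{1,\dots,K\}$. The function $f$ deletes the last letter and fixes the empty word. All predicates are empty. The words with first letter $j$ form *branch* $j$.

Let $\chi(x,z)$ say that $x$ is a prefix of $z$, or that $x$ and $z$ have the same length and lie in the same branch. The first alternative means that $x=f^i(z)$ for some $i\le 4L$. The second means that, for some $i\le 4L$, the elements $f^i(x)$ and $f^i(z)$ are equal and are not fixed by $f$. By doubling, $\chi$ has size $O(\lambda)$. Hence for $m\ge1$ the formula
$$\varphi_{m,\lambda}(x_1,\mathbf y):=\exists z\,\big((z=y_1\vee\dots\vee z=y_m)\wedge\chi(x_1,z)\big)$$
has size at most $4m+C_1\lambda$, for a constant $C_1$.

**Lemma 3** *Let $K>m+t$ and $k'=\min(k,\lfloor (t+1)/4\rfloor)$. Suppose that the concepts of $\varphi_{m,\lambda}$ on $T_K$ can be learned with fewer than $K$ membership and equivalence queries, using hypotheses from $\Phi_{n,t,k}$. Then*
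$$k'\ge m\qquad\text{and}\qquad(3m-2k')\,\lambda\le O(t\log t).$$

**Proof of the lemma.** For $j=1,\dots,m$ choose integers $\gamma_j\in[1,L]$ and $\delta_j\in[L+2,2L+1]$, and let $c_j$ be the word $j1^{\gamma_j-1}$. Let $S$ consist, for all $j$, of the prefixes of $c_j$ and the words of length $\delta_j$ in branch $j$. There are $L^{2m}$ such sets $S$.

For $a=1,\dots,K$ consider the target with parameters $b_j=c_j\,a\,1^{\delta_j-\gamma_j-1}$. It has the form $(S\cup Q_a)\times T_K^{n-1}$, where $Q_a$ consists, for all $j$, of the prefixes of $b_j$ of length strictly between $\gamma_j$ and $\delta_j$. The sets $Q_a$ are pairwise disjoint.

Suppose that $S\times T_K^{n-1}$ is not a possible hypothesis. Then answering every query according to this set meets the conditions of the adversary principle, and $K$ queries are needed. So it is a possible hypothesis. Substituting $x_1$ for the other variables, we find that *every such $S$ is defined by a formula of $\Phi_{1,t,k}$.*

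Consider such a definition. Since all predicates are empty, we may assume that none other than $P_1$ occurs. An equation with parameters on both sides has a fixed truth value. Call a parameter *essential* if it occurs in one of the other equations. A formula with $i$ equations has size at least $4i-1$, so at most $k'$ parameters are essential. Thus $S$ is determined by

- the formula, up to renaming of variables, together with the fixed truth values, for which there are $t^{O(t)}$ choices, and
- the tuple $\mathbf e$ of values of the essential parameters, padded to length $k'$ with the empty word.

Applying an automorphism of $T_K$ to $\mathbf e$, with the other data unchanged, gives the image of $S$ under that automorphism.

The tuple $\mathbf e$ meets each of the branches $1,\dots,m$. Otherwise we could exchange a missed branch with a branch $j'>m$ that also avoids $\mathbf e$, which would fix $\mathbf e$ and move $S$. Hence $k'\ge m$.

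We now count orbits under the automorphism group. To specify the orbit of $\mathbf e$, it is enough to give the following for each entry $e_i$. First we give its length. Then, if an earlier entry lies in the same branch, we name an earlier entry having the longest common prefix with $e_i$, and give the length of this prefix. The second step is needed for at most $k'-m$ entries. So the tuples $\mathbf e$ fall into at most $(k')^{k'}(D+1)^{2k'-m}$ orbits.

On the other hand, the words of $S$ in branch $j$ have exactly the lengths $1,\dots,\gamma_j$ and $\delta_j$. So the orbit of $S$ determines the multiset of the pairs $(\gamma_j,\delta_j)$. Consequently
$$\frac{L^{2m}}{m!}\ \le\ t^{O(t)}\,(k')^{k'}\,(4L)^{2k'-m}.$$
Since $m\le k'\le t$, taking logarithms proves the lemma. □

To finish the proof of Theorem 2, put $\lambda=\lceil\sqrt{s\log s}\,\rceil$ and $m=\lfloor(s-C_1\lambda)/4\rfloor$. Then $\varphi_{m,\lambda}\in\Phi_{n,s}$. Suppose that a bounded number of queries suffices with hypotheses of size $t\le 3s/2$. Lemma 3, with $k=t$ and $K$ large, gives
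$$3m-\frac{t+1}{2}\ \le\ O\Big(\frac{s\log s}{\lambda}\Big).$$
Thus $t\ge\frac32s-O(\sqrt{s\log s})$. □

If a pair of parentheses is counted with every binary connective, then the cost $4$ of an equation becomes $6$ for both targets and hypotheses. The factor $3/2$ is unchanged.

## 5 Linear size is reached at $3m/2$ parameters

Let $\sigma(s,m,k)$ be the least $t$ such that $\Phi_{n,s,m}$ is easy with hypotheses from $\Phi_{n,t,k}$, and let it be $\infty$ if there is no such $t$. We write $z^+=\max(z,0)$.

**Theorem 4** *Let $s$ be sufficiently large and $1\le m\le s/5$. If $k<m$ then $\sigma(s,m,k)=\infty$. If $k\ge m$ then*
$$\sigma(s,m,k)=\Theta\Big(s+(3m-2k)^+\frac{s}{\log s}\Big).$$
*The lower bounds hold even on finite models and with membership queries allowed. The upper bound holds for all $1\le m\le s$. In particular, $\Phi_{n,s}$ is easy with hypotheses of size $O(s)$.*

**Proof.** The normal forms of Gaifman and of Feferman and Vaught can have non-elementary size on trees [4], so we work with games directly.

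We write $\mathbf a\equiv_q\mathbf b$ if two tuples of a model satisfy the same formulas of quantifier rank $q$, with $f$ replaced by its graph. A formula of size $s$ translates into such a formula of rank at most $s$.

Consider the undirected graph with edges $\{u,f(u)\}$. For a tuple $\mathbf c$, let $d_{\mathbf c}(u,v)$ be the length of a shortest path from $u$ to $v$ that has no vertex in $\mathbf c$. It is $\infty$ if there is no such path, in particular if $u$ or $v$ is in $\mathbf c$. The distance of two tuples is the least distance between their entries.

The next lemma is a variant of the local separation lemma of Pilipczuk, Siebertz and Toruńczyk [11]. We include a proof because we need the rank to grow only linearly.

**Lemma 5** *Suppose that $\mathbf b\mathbf c\equiv_{2q}\mathbf b'\mathbf c$ and that $\mathbf a,\mathbf b,\mathbf b'$ have pairwise $d_{\mathbf c}$-distance greater than $3^q$. Then $\mathbf a\mathbf b\mathbf b'\mathbf c\equiv_q\mathbf a\mathbf b'\mathbf b\mathbf c$.*

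**Proof of the lemma.** Let $q=0$. An entry of $\mathbf b$ or $\mathbf b'$ that lies in $\mathbf c$ is equal to its counterpart. Atoms within one tuple, and atoms involving an element of $\mathbf c$, are therefore preserved by assumption. All other atoms are false on both sides, because the distances exceed $1$.

Let $q\ge1$ and $\rho=3^{q-1}$. By symmetry it suffices to answer a move $e$ on the left in the Ehrenfeucht–Fraïssé game. The condition $d_{\mathbf c}(e,\mathbf b)\le\rho$ is expressible with rank $\lceil\log\rho\rceil\le2q-2$.

If this condition holds, answer with an $e'$ such that $\mathbf be\mathbf c\equiv_{2q-2}\mathbf b'e'\mathbf c$. Then $d_{\mathbf c}(e',\mathbf b')\le\rho$. So $\mathbf a$, $\mathbf be$ and $\mathbf b'e'$ have pairwise distance greater than $\rho$, and the induction hypothesis applies. The case $d_{\mathbf c}(e,\mathbf b')\le\rho$ is symmetric. In the remaining case answer with $e$ itself, and apply the induction hypothesis to $\mathbf ae,\mathbf b,\mathbf b'$. □

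*The lower bounds.* Suppose that a bounded number of queries suffices with hypotheses from $\Phi_{n,t,k}$. For $\lambda=\lfloor s/(5C_1)\rfloor$ we have $\varphi_{m,\lambda}\in\Phi_{n,s,m}$. Lemma 3 gives $k\ge m$ and $t\log t=\Omega((3m-2k)^+s)$. Either $t\ge s^2$ or $\log t\le2\log s$, and in both cases $t=\Omega((3m-2k)^+s/\log s)$.

It remains to show that $t=\Omega(s)$. By doubling, for some $\mu=\Omega(s)$ the set $\{f^i(y):0\le i\le2^\mu\}$ is defined by a formula of $\Phi_{1,s,1}$. Take this set on a very long directed cycle with empty predicates. The learner's final hypothesis yields a definition of it of size at most $t$, with a tuple $\mathbf a$ of at most $t$ parameters.

If $2^\mu>t(2\cdot3^t+1)$, then some $b$ in the set has distance greater than $3^t$ from $\mathbf a$. Choose $b'$ outside the set, at distance greater than $3^t$ from $\mathbf a$ and $b$. A rotation takes $b$ to $b'$, so Lemma 5, with $\mathbf c$ empty, gives $\mathbf ab\equiv_t\mathbf ab'$. This is a contradiction, and so $t=\Omega(\mu)=\Omega(s)$.

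*The upper bound.* The main step bounds the length of definitions of types.

**Lemma 6** *Let $M^*$ be an elementary extension of a model $M$ with universe $A$. Let $s\ge2$, $1\le m\le s$, $k\ge m$ and $\varphi\in\Phi_{n,s,m}$, and let $\mathbf b$ be an $m$-tuple in $M^*$. Then*
$$S=\{\mathbf a\in A^n:M^*\models\varphi(\mathbf a,\mathbf b)\}$$
*is defined in $M$ by a formula with at most $k$ parameters and of size $O(s+(3m-2k)^+s/\log s)$.*

**Proof of the lemma.** Discard the variables and predicates that do not occur in $\varphi$, so that $n,r\le s$. Put $\rho=4^s$. Let $J$ be the set of indices $j$ such that $f^i(b_j)\in A$ for some $0\le i\le\rho$. For $j\in J$ let $i_j$ be the least such $i$, and put $c_j=f^{i_j}(b_j)$. Let $\mathbf c=(c_j)_{j\in J}$. In $M^*$ we have
$$d_{\mathbf c}(\mathbf b,u)>\rho\quad\text{for every }u\in A.\tag{1}$$
To see this, take a simple path of length at most $\rho$ from $b_j$ to $A$, and stop it at its first vertex in $A$. As $A$ is closed under $f$, the last edge, if there is one, follows $f$. As $f$ is a function, so do all earlier edges. Hence the path ends in $c_j$.

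Choose $\boldsymbol\beta\in A^m$ such that $\boldsymbol\beta\mathbf c\equiv_{4s}\mathbf b\mathbf c$ and, for each $j\in J$,
$$\beta_j,f(\beta_j),\dots,f^{i_j}(\beta_j)\ \text{ are distinct},\qquad f^{i_j}(\beta_j)=c_j.\tag{2}$$
These requirements are expressed by one formula with parameters $\mathbf c$. The tuple $\mathbf b$ satisfies it, by the minimality of the $i_j$. So $\boldsymbol\beta$ exists by elementarity.

*Step 1. A definition of size $O(s)$ with parameters $\boldsymbol\beta,\mathbf c$.*

For tuples $\mathbf v,\mathbf v'$ of the same length, at most $2s$, let $\mathrm{Sim}(\mathbf v,\mathbf v')$ be
$$\forall z_1\exists z_1'\,\forall z_2'\exists z_2\cdots\forall z_{4s-1}\exists z'_{4s-1}\,\forall z'_{4s}\exists z_{4s}\ \mathrm{Iso},$$
where $\mathrm{Iso}$ says that $\mathbf v\mathbf z\mapsto\mathbf v'\mathbf z'$ is a partial isomorphism. A disjunction $\pi(u,u')$ of size $O(s)$ says that $u,u'$ are corresponding entries of these tuples. We take $\mathrm{Iso}$ to say that, for all $u,u',w,w'$ with $\pi(u,u')$ and $\pi(w,w')$,
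$$(u=w\leftrightarrow u'=w')\wedge(f(u)=w\leftrightarrow f(u')=w')\wedge\bigwedge_{i\le r}(P_i(u)\leftrightarrow P_i(u')).$$
So $\mathrm{Sim}$ has size $O(s)$. It describes the game of $4s$ rounds in which Spoiler alternates sides. Two such rounds simulate one unrestricted round. Hence $\equiv_{4s}$ implies $\mathrm{Sim}$, and $\mathrm{Sim}$ implies $\equiv_{2s}$.

The relation $d_{\mathbf c}(u,v)\le1$ has a definition of size $O(s)$. By doubling, so does $d_{\mathbf c}(u,v)\le\rho$. Letting $u$ range over the entries of $\mathbf x$ and $v$ over those of $\mathbf y$, we express $d_{\mathbf c}(\mathbf x,\mathbf y)>\rho$ in size $O(s)$. Put
$$\psi(\mathbf x,\boldsymbol\beta,\mathbf c):=\exists\mathbf y\,\big(\mathrm{Sim}(\mathbf y\mathbf c,\boldsymbol\beta\mathbf c)\ \wedge\ d_{\mathbf c}(\mathbf x,\mathbf y)>\rho\ \wedge\ \varphi(\mathbf x,\mathbf y)\big).$$

If $\mathbf a\in S$, then by (1) the tuple $\mathbf b$ is a witness for $\psi(\mathbf a,\boldsymbol\beta,\mathbf c)$ in $M^*$. So this formula also holds in $M$.

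Conversely, let $\mathbf a\in A^n$ and let $\mathbf b'\in A^m$ be a witness in $M$, and hence in $M^*$. Then $\mathbf b'\mathbf c\equiv_{2s}\mathbf b\mathbf c$. By (1) and the second conjunct, $\mathbf a,\mathbf b,\mathbf b'$ have pairwise distance greater than $\rho\ge3^s$. Lemma 5 gives $\mathbf a\mathbf b\equiv_s\mathbf a\mathbf b'$, and therefore $\mathbf a\in S$. Thus $\psi$ defines $S$.

*Step 2. Recovering $\mathbf c$ from $\boldsymbol\beta$ and at most $k-m$ further parameters.*

For a formula $\theta(u)$ and $p\in\{1,s\}$, consider the map that fixes $(u,v)$ if $\theta(u)$ holds, and otherwise sends it to $(f(u),f^p(v))$. Let $R_{\theta,p}$ be its $\rho$-th iterate. By doubling, it has a definition of size $O(|\theta|+s)$. If $h$ is least with $\theta(f^h(u))$, and $h\le\rho$, then
$$R_{\theta,p}(u,v)=(f^h(u),f^{ph}(v)).$$

Form as many disjoint pairs from $J$ as possible, but at most $k-m$. At most $\max(1,3m-2k)$ indices remain unpaired.

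*Paired indices.* Let $j,j'$ be a pair with $i_j\ge i_{j'}$. Let $\theta(u)$, of size $O(s)$, define the set $\{f^i(\beta_j):0\le i\le\rho\}$. This set contains $c_j$ and is contained in $A$. So the iterates of $f^{\,i_j-i_{j'}}(b_j)$ enter it for the first time after exactly $i_{j'}$ steps, and they do so at $c_j$. By elementarity some $e\in A$ has the same property. We take $e$ as a new parameter. By (2),
$$R_{\theta,1}(e,\beta_{j'})=(c_j,c_{j'}).$$
Thus one parameter recovers two entries of $\mathbf c$. The displayed equation is a formula in five free variables, and it is the same formula for all pairs.

*Unpaired indices.* For these we write $i_j$ into the formula. Choose $j^*\in J$ with $I=i_{j^*}$ maximal, and represent a number $g$ by $\langle g\rangle=f^g(\beta_{j^*})$. By (2), the elements $\langle0\rangle,\dots,\langle I\rangle$ are distinct. Take $\theta(u)$ to be $u=\langle g\rangle$, and apply $R_{\theta,p}$ to $(\langle0\rangle,v)$. This shows that the two operations
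$$F_p(\langle g\rangle,v)=f^{pg}(v)\qquad(0\le g\le I,\quad p\in\{1,s\})$$
have definitions of size $O(s)$ with parameter $\beta_{j^*}$.

Introduce existentially quantified variables for $\langle0\rangle,\dots,\langle s-1\rangle$, using $s$ equations in all. The number $i_j\le4^s$ has $O(s/\log s)$ digits in base $s$. For a digit $a$ and $g\le I$ we have $\langle sg+a\rangle=F_s(\langle g\rangle,\langle a\rangle)$. So $\langle i_j\rangle$ is obtained by $O(s/\log s)$ applications of $F_s$, in which all intermediate numbers are at most $I$. Finally, $c_j=F_1(\langle i_j\rangle,\beta_j)$.

Now quantify existentially over $\mathbf c$ and the intermediate values, and conjoin $\psi$ with the conditions above, which determine these values uniquely. Apart from the $s$ equations, the conditions are $O(s+(3m-2k)^+s/\log s)$ instances of three formulas. Each of the three has size $O(s)$ and a bounded number of free variables. Sharing gives the required size. □

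To finish the proof of Theorem 4, let $t$ be the bound of Lemma 6 and put $\Psi=\Phi_{n,t,k}$. Up to renaming of variables, $\Psi$ and $\Phi_{n,s,m}$ are finite. It suffices to treat a single $\varphi\in\Phi_{n,s,m}$, since the learners for different formulas can be run one after another, each up to its query bound. Lemma 6 with $M^*=M$ shows that $\mathcal C_{\{\varphi\}}(M)\subseteq\mathcal C_\Psi(M)$.

By Lemma 6, every type over a model is definable. So by (B), $\mathcal C_{\{\varphi\}}(M)$ has finite Littlestone dimension for every $M$. Having dimension at least $d$ is a first-order property of $M$, and compactness gives a bound independent of $M$.

We claim that there is also a $K$, independent of $M$, such that every set that is $K$-consistent with $\mathcal C_{\{\varphi\}}(M)$ belongs to $\mathcal C_\Psi(M)$. Add an $n$-ary predicate $S$ to the language. Both "$S$ is $K$-consistent" and "$S\notin\mathcal C_\Psi(M)$" are first-order sentences. If no $K$ works, then compactness gives a model $M$ and a set $S\notin\mathcal C_\Psi(M)$ that is $K$-consistent for every $K$. The set of formulas
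$$\{\varphi(\mathbf a,\mathbf y):\mathbf a\in S\}\cup\{\neg\varphi(\mathbf a,\mathbf y):\mathbf a\in A^n\setminus S\}$$
is then finitely satisfiable in $M$, so it is realized in an elementary extension. This contradicts Lemma 6 and proves the claim.

Now (A) gives a bound on the number of queries that does not depend on $M$. The last assertion of the theorem is the case $m=s$, $k=2s$. □

Two constants remain undetermined. With no restriction on parameters, the least sufficient hypothesis size lies between $(3/2-o(1))s$ and $O(s)$. The optimal degree in Section 3 lies between $2c(l-2)$ and $2cl$.
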